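\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Inconsistency of CART at Every Depth, \\ with Consequences for Pruning and Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study shows that greedy regression trees can be inconsistent in fixed dimension, with uniform features, Gaussian noise and a continuous regression function that does not depend on the sample size.
For every dimension $p\ge2$ and every $0<s<p/4$, we construct a function of smoothness $s$ for which the error of CART stays bounded away from zero at all maximum depths simultaneously.
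Not even an oracle choice of depth is consistent.
We also show that cost-complexity pruning can be inconsistent for all penalties of at least $(\log n)^\gamma/n$ per leaf, for any $\gamma>1/2$, which includes BIC-type penalties.
For random forests, a single continuous function of two variables defeats every tuning allowed by the leaf-limited consistency theorem of Scornet, Biau and Vert, so its additivity assumption cannot be removed.
The results rest on an analysis of the empirical split statistic along one branch, which can remain trapped for a nearly linear number of levels.
\end{abstract}

\section{Introduction}
CART~\cite{cart} and random forests~\cite{rf} are among the most widely used methods for tabular data.
They choose each threshold by maximizing a normalized difference of two sample means, and the resulting dependence of the partition on the responses makes their consistency hard to establish.
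Scornet, Biau and Vert~\cite{sbv} proved consistency of forests for continuous additive regression functions, and Klusowski and Tian~\cite{kt} treated depth-limited and pruned CART for additive models.
Other guarantees assume that every cell admits a split with sufficient impurity decrease~\cite{chi,mw}.
These assumptions exclude pure interactions, which no single split can detect~\cite{blum}.
That alone does not imply inconsistency, because an uninformative split may reveal the interaction to the next one, and the depth grows with the sample size.
The question is whether the usual ways of regularizing a tree remain consistent for a general continuous function.

The known negative results address other settings.
They concern Boolean features in growing dimension~\cite{tkb}, pointwise or uniform error caused by small cells~\cite{ckt,cky}, or deep forests with small leaves~\cite{lj,tang,deep}.
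Closest to our work is an example of Biau, Devroye and Lugosi~\cite{bdl}; see also~\cite[Chapter~20]{dgl}.
They describe a noiseless classification problem, supported on three squares, in which infinitely many stripes keep an error-minimizing tree from cutting a checkerboard.
We take the idea of a decoy from that example.
A continuous decoy, however, must fade, and in a noisy sample it eventually loses control of the splits.
In this study, we show that it can keep control for $n/(\log n)^{O(1)}$ levels.
This exceeds the size of the trees in the consistency theorems above.
It also exceeds the depth at which CART overfits another part of the feature space, and this is what rules out every choice of depth.

\subsection{Practical Relevance of the Results}
Each result concerns a tuning parameter of standard tree software.
Corollary~\ref{cor:forest} shows that resampling and feature subsampling do not remove the bias caused by a limit on the depth or on the number of leaves.
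Theorem~\ref{thm:depth} shows that validating the maximum depth of a tree can fail, however much validation data is available.
Theorem~\ref{thm:prune} and Corollary~\ref{cor:prune} cover pruning and the minimum impurity decrease, and Proposition~\ref{prp:size} covers the minimum node size.

\section{Preliminary}
Fix $p\ge2$.
Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with $X_i$ uniform on $[0,1]^p$ and $Y_i=f(X_i)+\varepsilon_i$ for a continuous function $f$.
We assume $\mathbb E[e^{u\varepsilon_i}\mid X_i]\le e^{\sigma^2u^2/2}$ for all real $u$.
The main case is independent $\mathcal N(0,\sigma^2)$ noise.
We write $\|\cdot\|$ for the norm of $L^2([0,1]^p)$, and $c,C$ for positive constants that do not depend on $n$.

A box is a product of intervals.
For a box $B$ of volume $|B|$, let $\nu_B=n|B|$, and let $\bar f_B$ be the mean of $f$ over $B$.
Let $N_B$, $S_B$ and $\bar Y_B$ be the number, sum and mean of the responses in $B$.
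Splitting a box $A$ in coordinate $i$ at threshold $t$ gives $L=A\cap\{x_i\le t\}$ and $R=A\setminus L$.
The empirical and population split statistics are
\begin{align}
\hat T&=\sqrt{\frac{N_LN_R}{N_A}}\,(\bar Y_L-\bar Y_R)=\frac{S_L-N_L\bar Y_A}{\sqrt{N_LN_R/N_A}},\label{eq:That}\\
T&=\sqrt{\frac{\nu_L\nu_R}{\nu_A}}\,(\bar f_L-\bar f_R)=\frac{\sqrt n\int_L(f-\bar f_A)}{\sqrt{|L||R|/|A|}}.\label{eq:T}
\end{align}
We set $\hat T=0$ if a child contains no observation.
The split lowers the residual sum of squares by $\hat T^2$.

We call a tree \emph{greedy} if each of its thresholds maximizes $|\hat T|$ within the coordinate being split.
The coordinates, the ties and the decision to stop may be settled in any way.
Thresholds lie midway between consecutive feature values in the node, and each leaf predicts its sample mean.
\emph{CART} also maximizes over coordinates, and splits every node with more than $m_0$ observations.
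Here $m_0\ge1$ is fixed unless stated otherwise.
We denote by $\hat f_d$ the CART tree truncated at depth $d$.

A \emph{forest} averages identically distributed randomized greedy trees, finitely or infinitely many.
Each is grown on a resample of size $\tilde n$, which is either a subsample without replacement with $\tilde n\to\infty$, or a bootstrap sample with $\tilde n=n$.
This includes Breiman's forest with any number of candidate features per node.

\section{Main Results}
We first construct a branch that greedy splitting leaves only after many levels, and apply it to forests.
We then turn to arbitrary depths, and finally to pruning and stopping rules.
All proofs are in Appendix~\ref{app}.

\subsection{A Trap for Greedy Splitting}
For $h\ge1$, call a box $B$ \emph{$h$-typical} if both $|N_B-\nu_B|$ and $|S_B-\nu_B\bar f_B|$ are at most $h\sqrt{\nu_B+h^2}$.

\begin{lemma}\label{lem:approx}
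(i) If both children of a split are $h$-typical, then $|\hat T-T|\le Ch^2$.

(ii) With probability at least $1-1/n$, every box is $(C\log n)$-typical, and hence $|\hat T-T|\le C(\log n)^2$ for every split of every box.
The same holds for a bootstrap sample.
\end{lemma}

The threshold is therefore governed by $T$ as long as some split has $|T|$ much larger than $(\log n)^2$.
We arrange for such a split to be available just inside the boundary of the node.

Fix $\psi\in C^\infty(\mathbb R)$ supported in $(0,1)$, with $0\le\psi\le1=\psi(1/2)$.
Fix $g_0\in C^\infty([0,1])$ with $g_0(t)=t$ on $[0,1/5]$ and $g_0=0$ on $[1/4,1]$.
Take positive nonincreasing widths $w_j$ and amplitudes $b_j$, $j\ge1$, with
\begin{equation}\label{eq:seq}
\sum_jw_j\le\frac14,\qquad b_j\to0,\qquad \frac{w_{j+1}}{w_j}\to1,\qquad\frac{b_{j+1}}{b_j}\to1 .
\end{equation}
Put $z_j=\frac12-\sum_{i\ge j}w_i$.
For any constant $\lambda>0$, define
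\begin{equation}\label{eq:f}
\begin{gathered}
g(t)=g_0(t)+\sum_{j\ge1}b_j\,\psi'\Big(\frac{t-z_j}{w_j}\Big),\qquad
\varphi(x)=\lambda\prod_{i=1}^p\psi'(2x_i-1),\\
f(x)=\sum_{i=1}^pg(x_i)+\varphi(x).
\end{gathered}
\end{equation}
The oscillations of $g$ have disjoint supports and accumulate at $1/2$.
Thus $f$ is continuous, and it lies in the H\"older class $C^s$ if $b_j=O(w_j^s)$.
On $Q=(1/2,1]^p$ we have $f=\varphi$, and $\int_Q\varphi=0$.
Consequently,
\begin{equation}\label{eq:const}
\|\hat f-f\|\ge\|\varphi\|>0\quad\text{whenever $\hat f$ is constant on $Q$.}
\end{equation}

Consider a node $\prod_i(a_i,1]$ with all $a_i<1/2$, and split it in coordinate $i$.
The integral of $\varphi$ over each child is zero, as one sees by integrating over another coordinate.
The terms $g(x_l)$ with $l\ne i$ have the same mean on both children.
With $G(t)=-\int_t^1g$, Eq.~\eqref{eq:T} becomes
\begin{equation}\label{eq:tau}
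T=\Big(n\prod_{l\ne i}(1-a_l)\Big)^{1/2}\tau_{a_i}(t),\qquad
\tau_a(t)=\frac{G(t)-G(a)\frac{1-t}{1-a}}{\sqrt{(t-a)(1-t)/(1-a)}} .
\end{equation}
Let $M(a)=\sup_{a<t<1}|\tau_a(t)|$.
We say that $a$ has \emph{index} $j$ if $z_j\le a<z_{j+1}$, and index $0$ if $a<z_1$.

\begin{lemma}\label{lem:pop}
There are integers $1\le j_1<j_2$ and $\rho\in[1/2,1)$ with the following properties.

(i) If $a$ has index $j\ge j_1$, then
\[
M(a)\ge\frac{b_j\sqrt{w_j}}6,\qquad|\tau_a(t)|\le\frac{\sqrt2\,b_jw_j}{\sqrt{t-a}},
\]
and $|\tau_a(t)|>\rho M(a)$ implies $t<z_{j+577}$.

(ii) If $a<z_{j_1}$, then $M(a)\ge b_{j_1}w_{j_1}/2$, and $|\tau_a(t)|>\rho M(a)$ implies $t<z_{j_2}$.
\end{lemma}

A long interval averages the oscillations out, so a nearly optimal split removes only a bounded number of them.
The next node then faces the same choice.

\begin{theorem}\label{thm:trap}
Let $f$ be given by Eq.~\eqref{eq:f}, and let $D_n\to\infty$ be integers such that, with $J=600D_n$,
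\[
\frac{n\,b_J^2w_J}{(\log n)^4}\to\infty .
\]
For large $n$, with probability at least $1-1/n$, every greedy tree of depth at most $D_n$ has a leaf containing $Q$.
The same holds for trees grown on a bootstrap sample.
\end{theorem}

\subsection{Inconsistency of Random Forests}
The first theorem of Scornet, Biau and Vert~\cite{sbv} concerns subsampled forests whose trees have $t_n$ leaves, under uniform features and independent Gaussian noise.
It gives $\mathbb E\|\hat f-f\|^2\to0$ for continuous additive $f$ whenever
\begin{equation}\label{eq:sbv}
\tilde n\to\infty,\qquad t_n\to\infty,\qquad t_n(\log\tilde n)^9/\tilde n\to0 .
\end{equation}

\begin{corollary}\label{cor:forest}
In each of the following cases there is a function $f$ of the form~\eqref{eq:f} to which Theorem~\ref{thm:trap} applies:
\begin{enumerate}
\item[(a)] $f$ is continuous and $D_n=\lfloor n/(\log n)^6\rfloor$;
\item[(b)] $f\in C^s$, for any given $s>0$, and $D_n=\lfloor n^{1/(2s+1)}/(\log n)^7\rfloor$;
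\item[(c)] $f\in C^\infty$ and $D_n=\lfloor n^{1/(3\log\log n)}\rfloor$.
\end{enumerate}
For this $f$, every forest $\hat f$ whose trees have depth at most $D_{\tilde n}$ satisfies
\[
\liminf_{n\to\infty}\mathbb E\|\hat f-f\|^2\ge\|\varphi\|^2 .
\]
\end{corollary}

A tree with $t_n$ leaves has depth less than $t_n$.
Hence the single function in (a) makes the forest inconsistent for \emph{all} tunings that satisfy Eq.~\eqref{eq:sbv}, already when $p=2$.
Case (c) covers every polylogarithmic depth, and in particular the regime $2^d\le n$ in which depth-limited trees are usually analyzed.

\begin{remark}
The variance of $f$ is $\|\varphi\|^2+p\operatorname{Var}(g)$.
For large $\lambda$, these forests asymptotically explain an arbitrarily small fraction of it.
\end{remark}

\subsection{Inconsistency of CART at Every Depth}
A tree can escape the trap by growing deeper, but a depth limit applies to all branches at once.
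Near the origin $f$ is linear, and there CART runs out of observations much sooner.
Let $\Omega=[0,1/10]^p$.

\begin{lemma}\label{lem:fast}
Let $f$ be given by Eq.~\eqref{eq:f}.
With probability tending to one, every node of the CART tree that meets $\Omega$ has depth at most $n^{2/(p+2)}(\log n)^5$.
\end{lemma}

Small leaves do not immediately imply a large error.
The partition depends on the noise, and the few leaves that happen to be accurate might occupy most of the volume.
The next lemma excludes this for all recursive axis-parallel partitions, greedy or not.

\begin{lemma}\label{lem:volume}
For every $v>0$ there is $\eta=\eta(v,p,m_0)>0$ such that the following holds with probability tending to one.
In every recursive axis-parallel partition of $[0,1]^p$, any collection of at most $\eta n$ leaves, each containing at most $m_0$ observations, has total volume at most $v$.
\end{lemma}

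\begin{theorem}\label{thm:depth}
Let $p\ge2$ and $0<s<p/4$, and let the noise be independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$.
For the function $f\in C^s$ of Corollary~\ref{cor:forest}(b), there is $c_0=c_0(p,m_0)>0$ such that
\[
\mathbb P\Big(\min_{0\le d\le\infty}\|\hat f_d-f\|^2\ge\min\{\|\varphi\|^2,\,c_0\sigma^2\}\Big)\to1 .
\]
\end{theorem}

The minimum is inside the probability, so the depth may depend on the sample and on $f$ itself.
The usual compromise between bias and variance does not exist here, since $\Omega$ is overfitted before $Q$ receives its first split.

\begin{remark}
The example is H\"older continuous in dimension $2$, Lipschitz in dimension $5$, and twice continuously differentiable in dimension $9$.
\end{remark}

\subsection{Inconsistency of Pruning and Stopping Rules}
Cost-complexity pruning grows the whole tree and then selects a rooted subtree that minimizes
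\begin{equation}\label{eq:cc}
\frac1n\sum_{i=1}^n\big(Y_i-\hat f(X_i)\big)^2+\alpha_n\cdot\#\{\text{leaves}\} .
\end{equation}
Its purpose is to retain weak splits that lead to strong ones.
With $\alpha_n\asymp(\log n)/n$, it can afford the $n/(\log n)^6$ splits of Corollary~\ref{cor:forest}(a).
To defeat it, we use oscillations that contain $o(\log n)$ observations each.
Uniform approximation of $\hat T$ is too crude at this scale, and the proof instead bounds the total distance covered by exceptional splits.

\begin{theorem}\label{thm:prune}
For every $\gamma>1/2$ there are a continuous function $f(x)=g(x_1)+\varphi(x)$ and sample sizes $n_k\to\infty$ with the following property.
Along $n=n_k$, with probability tending to one, every rooted subtree of the CART tree with at most $n/(\log n)^\gamma$ leaves has a leaf containing $Q$.
\end{theorem}

\begin{corollary}\label{cor:prune}
For every $\gamma>1/2$ there is a continuous $f$ such that, for every sequence with $\alpha_n\ge(\log n)^\gamma/n$ for large $n$, the minimizer of Eq.~\eqref{eq:cc} satisfies
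\[
\limsup_{n\to\infty}\mathbb E\|\hat f-f\|^2\ge\|\varphi\|^2 .
\]
The same holds if CART instead stops at each node whose best split has $\hat T^2/n<\alpha_n$.
\end{corollary}

Finally, one can regularize by letting the node size $m_0$ grow.
Blum et al.~\cite{blum} observed that an additive feature can draw splits away from an interaction among other features.
If that feature is rough enough, the effect lasts down to very small nodes.

\begin{proposition}\label{prp:size}
Let $p\ge3$, $m_0=m_0(n)\ge(\log n)^9$, and
\[
f(x)=\sum_{j\ge1}j^{-2}\cos(100^jx_1)+\prod_{i=2}^p\cos(2\pi x_i).
\]
With probability tending to one, CART splits only on $x_1$, so that every rooted subtree has $\|\hat f-f\|^2\ge2^{1-p}$.
\end{proposition}

\section{Concluding Remarks}
\subsection{Comparison with Existing Empirical Observations}
In the simulations of Blum et al.~\cite{blum}, tuned random forests handle pure interactions poorly, and variants with other partitioning rules do better.
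Our results show that a failure of this kind can persist as $n\to\infty$.
Hocking~\cite{hocking} notes that alternating data force binary segmentation into its worst case, while genomic data sets are close to its best case.
The oscillations in Eq.~\eqref{eq:f} produce a similar alternation within a fixed, noisy model.
They are worst-case constructions, and we make no claim that they resemble typical data.

\subsection{Broader Implications}
Theorem~\ref{thm:trap} restricts the partition itself and allows any rule for choosing coordinates.
Honest estimation of the leaf values, shrinkage of those values and better variable selection therefore cannot remove the bias on $Q$.
The result also applies to classification with the Gini index, which for binary labels is the criterion~\eqref{eq:That}.
Indeed, the proof is unchanged for Bernoulli responses with mean $1/2+\theta f$ and small $\theta>0$, and the Bayes classifier is then not constant on $Q$.

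\subsection{Conclusion}
For a general continuous regression function, no choice of maximum depth guarantees consistency of CART.
Pruning with logarithmic penalties does not guarantee it either, and neither do the leaf-limited forests of the additive theory.
Our results do not cover fully grown subsampled forests, node sizes that grow more slowly than $(\log n)^9$, or penalties below the range of Corollary~\ref{cor:prune}, which cross-validation may select.
We also do not know whether Theorem~\ref{thm:depth} holds for $s\ge p/4$.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof for Lemma~\ref{lem:approx}]
(i) Call a typical box large if $\nu_B\ge16h^2$, and small otherwise.
For a large box, $N_B/\nu_B\in[1/2,2]$ and
\begin{equation}\label{eq:large}
|N_B/\nu_B-1|+|\bar Y_B-\bar f_B|\le Ch/\sqrt{\nu_B}.
\end{equation}
For a small box, $N_B+|S_B|\le Ch^2$.
Let $\nu=\min\{\nu_L,\nu_R\}$.

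Suppose both children are large.
The factor $(1/N_L+1/N_R)^{-1/2}$ is $O(\sqrt\nu)$, and its relative difference from $(1/\nu_L+1/\nu_R)^{-1/2}$ is $O(h/\sqrt\nu)$.
Together with Eq.~\eqref{eq:large}, this gives $|\hat T-T|\le Ch$.

Suppose a child is small.
Then $|T|\le2\|f\|_\infty\sqrt\nu\le Ch$.
If neither child is empty, then $|\hat T|\le\sqrt{N_*}(|\bar Y_L|+|\bar Y_R|)$, where $N_*=\min\{N_L,N_R\}\le Ch^2$.
A small child $B$ contributes at most $|S_B|\le Ch^2$ to this bound, and a large child contributes at most $Ch$.

(ii) For every measurable $B$ and integer $q\ge2$, we have $\mathbb E[|Y|^q\mathbf 1\{X\in B\}]\le q!\,C^q|B|$.
Apply Bernstein's inequality to the at most $(n+1)^{2p}$ boxes with corners on the grid of mesh $1/n$, and to the $pn$ grid slabs of width $1/n$.
With probability at least $1-1/(3n)$, all grid boxes satisfy
\[
|N_B-\nu_B|+|S_B-\nu_B\bar f_B|\le C\big(\sqrt{\nu_B\log n}+\log n\big),
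\]
and the sum of $1+|Y_i|$ over each slab is at most $C\log n$.
Any box differs from a grid box only within $2p$ slabs, so the displayed bound extends to all boxes.

With probability at least $1-1/(3n)$ we also have $\max_i|Y_i|\le C\sqrt{\log n}$.
Boxes pick out at most $(n+1)^{2p}$ subsets of the sample.
Conditionally on the sample, Bernstein's inequality shows that, with probability at least $1-1/(3n)$, the bootstrap count and sum of every box differ from $N_B$ and $S_B$ by at most $C\sqrt{\log n}\,(\sqrt{N_B\log n}+\log n)$.
This proves the claim for the bootstrap.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:pop}]
Put $H_j=b_jw_j$, which decreases to zero.
We have $G(t)=H_j\psi((t-z_j)/w_j)$ on $[z_j,z_{j+1}]$, and $G=0$ on $[1/2,1]$.
By Eq.~\eqref{eq:seq}, there is $j_1$ such that $w_{j+600}\ge w_j/2$ and $H_{j+1}\ge H_j/2$ for all $j\ge j_1$.

The numerator of $\tau_a$ differs from $G$ by an affine function.
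If $z_i>a$, its value at the midpoint of $[z_i,z_{i+1}]$ thus exceeds the average of its values at the endpoints by $H_i$.
One of these three values has modulus at least $H_i/2$, so
\begin{equation}\label{eq:three}
M(a)\ge\frac{H_i}{2\sqrt{z_{i+1}-a}} .
\end{equation}

(i) Taking $i=j+1$ gives $M(a)\ge H_j/(4\sqrt{2w_j})\ge b_j\sqrt{w_j}/6$.
For $t\le1/2$, the numerator of $\tau_a(t)$ is a difference of two numbers in $[0,H_j]$, and the denominator is at least $\sqrt{(t-a)/2}$.
For $t>1/2$ we have $G(t)=0$, so $|\tau_a(t)|\le H_j/\sqrt{t-a}$.
This proves the upper bound.
If $|\tau_a(t)|>M(a)/2$, the two bounds give $t-a<288w_j\le z_{j+577}-z_{j+1}$.

(ii) The lower bound is Eq.~\eqref{eq:three} with $i=j_1$.
Write $z=z_{j_1}$ and $\rho_0=(z/z_{j_1+1})^{1/2}<1$.
Since $G(z)=0$, for $j_2>j_1$ and $t\ge z_{j_2}$ we have
\[
|\tau_a(t)|\le\frac{\sqrt2H_{j_2}}{\sqrt{w_{j_1}}}+|\tau_a(z)|\sqrt{\frac{z-a}{t-a}}
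\le\frac{\sqrt2H_{j_2}}{\sqrt{w_{j_1}}}+\rho_0M(a).
\]
Choose $j_2$ so that the first term is at most $(1-\rho_0)H_{j_1}/4\le(1-\rho_0)M(a)/2$.
Then $\rho=(1+\rho_0)/2$ has the required properties.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:trap}]
Work on the event of Lemma~\ref{lem:approx}(ii), with $n$ so large that $j_2+577D_n\le J$.
Follow the right child from the root until a leaf is reached.
We claim that the node at depth $d\le D_n$ is $\prod_i(a_i,1]$, where each $a_i$ is less than $1/2$ and has index at most $j_2+577d$.
(A side with $a_i=0$ includes $0$.)
Such a node contains $Q$.

The claim holds at the root.
Suppose it holds at a node of depth $d<D_n$ that is split in coordinate $i$ at $t$.
Greediness, Lemma~\ref{lem:approx}(ii) and Eq.~\eqref{eq:tau} give
\[
|\tau_{a_i}(t)|\ge M(a_i)-C(\log n)^2/\sqrt n .
\]
By Lemma~\ref{lem:pop}, $M(a_i)\ge\min\{b_{j_1}w_{j_1}/2,\,b_J\sqrt{w_J}/6\}$.
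By hypothesis, this is of larger order than $(\log n)^2/\sqrt n$.
Hence $|\tau_{a_i}(t)|>\rho M(a_i)$ for large $n$, and Lemma~\ref{lem:pop} gives the claim at depth $d+1$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:forest}]
With $c$ small enough that $\sum_jw_j\le1/4$, take
\begin{align*}
\text{(a)}\quad&w_j=c\,j^{-1}\log^{-3/2}(j+1),&b_j&=\log^{-1/8}(j+1),\\
\text{(b)}\quad&w_j=c\,j^{-1}\log^{-2}(j+1),&b_j&=w_j^s,\\
\text{(c)}\quad&w_j=c\,j^{-2},&b_j&=(j+2)^{-\log\log(j+2)} .
\end{align*}
These sequences satisfy Eq.~\eqref{eq:seq}, and in (c) we have $b_j=O(w_j^s)$ for every $s$.
For $J=600D_n$, the quantity $nb_J^2w_J$ is of order $(\log n)^{17/4}$ in (a), of order $(\log n)^{5(2s+1)}$ in (b), and at least $n^{1/3-o(1)}$ in (c).
So Theorem~\ref{thm:trap} applies to each resample, with $\tilde n$ in place of $n$.

Write $\hat f=\hat f^{(1)}+\hat f^{(2)}$, where $\hat f^{(1)}$ is the contribution to the average of the trees that have a leaf containing $Q$.
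A given tree fails to have such a leaf with probability at most $1/\tilde n$.
Its predictions are bounded by the largest absolute response $Y^*$ in its resample.
The inequalities of Jensen and Cauchy--Schwarz give
\[
\mathbb E\|\hat f^{(2)}\|^2\le\tilde n^{-1/2}\big(\mathbb E(Y^*)^4\big)^{1/2}\le C\tilde n^{-1/2}\log\tilde n\to0 .
\]
Since $\hat f^{(1)}$ is constant on $Q$, Eq.~\eqref{eq:const} and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:fast}]
Work on the event of Lemma~\ref{lem:approx}(ii).
Let $A$ be a node that meets $\Omega$, and let its longest side, in coordinate $i$, have length $\ell$.
That side contains an interval $I\subset[0,1/5]$ of length $\ell/10$.
For $x_i\in I$, we have $\varphi(x)=0$ and $g(x_i)=x_i$.
Hence
\[
P(t)=\int_{A\cap\{x_i\le t\}}(f-\bar f_A)
\]
has second derivative $|A|/\ell$ on $I$.
Comparing the midpoint of $I$ with its endpoints gives $\max_I|P|\ge|A|\ell/1600$.
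By Eq.~\eqref{eq:T}, some split of $A$ has $|T|\ge\ell\sqrt{\nu_A}/800$.

The oscillation of $f$ on $A$ is at most $C\ell$.
Indeed, if $\ell\le1/10$ then $A\subset[0,1/5]^p$, where $f$ is linear, and otherwise it suffices that $f$ is bounded.
A split with volume fractions $u$ and $1-u$ therefore has $|T|\le C\ell\sqrt{\nu_Au(1-u)}$.

Suppose that $\ell\sqrt{\nu_A}\ge C_1(\log n)^2$, for a sufficiently large constant $C_1$.
The CART split then has $|T|\ge\ell\sqrt{\nu_A}/1600$, so $u(1-u)\ge c$.
Each child has volume at most $(1-c)|A|$.

Consequently, within $O(\log n)$ levels, every branch of nodes meeting $\Omega$ either ends or reaches a node with $\ell^2\nu_A\le C(\log n)^4$.
Since $|A|\le\ell^p$, this node has $|A|^{1+2/p}\le C(\log n)^4/n$.
By typicality, it contains at most $Cn^{2/(p+2)}(\log n)^4$ observations.
Each further split removes at least one of them.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:volume}]
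Suppose that a partition has $k\le\eta n$ marked leaves, each with at most $m_0$ observations, of total volume greater than $v$.

We first reduce the size of the tree.
Call a node branching if both of its children lead to marked leaves.
There are $k-1$ such nodes.
Each branching node or marked leaf is a sub-box of the root, or of a child of its nearest branching ancestor, and it can be cut out of that box with at most $2p$ cuts.
The marked boxes are thus leaves of a recursive partition with $\Lambda\le5p\eta n$ leaves.

Next we assign to each node $A$ of this smaller tree a box $A'\subset A$, starting with $A'=A$ at the root.
Suppose $A$ is split in coordinate $i$ at $t$.
Slice $A'$ along coordinate $i$ into consecutive slabs of volume $1/n$, the last possibly smaller.
Discard the slab that contains $t$, or the nearest slab if none does.
Assign the slabs before it to the left child and those after it to the right child.
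An empty box gives empty boxes to both children.
Each split loses volume at most $1/n$.
For small $\eta$, the union $U$ of the boxes assigned to marked leaves therefore has $|U|\ge v-\Lambda/n\ge v/2$, and it contains at most $m_0\eta n\le vn/4$ observations.

It remains to count the possible sets $U$.
Fix the shape of the tree and its split coordinates.
If a box has volume at most $q/n$, with $q$ an integer, discarding its $l$-th slab leaves boxes of volume at most $(l-1)/n$ and $(q-l+1)/n$.
By induction on the tree, the number of possible sequences of discarded slabs is at most the number of ways to write $n$ as an ordered sum of $\Lambda$ nonnegative integers.
Including the shape, the coordinates and the marks, $U$ belongs to a deterministic family of at most
\[
\sum_{\Lambda\le5p\eta n}(8p)^\Lambda\binom{n+\Lambda}{\Lambda}
\]
sets.
For small $\eta$ and large $n$, this is at most $e^{vn/32}$.
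By Chernoff's bound, a fixed set of volume at least $v/2$ contains at most $vn/4$ observations with probability at most $e^{-vn/16}$.
A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:depth}]
Let $D_n$ be as in Corollary~\ref{cor:forest}(b).
On the event of Theorem~\ref{thm:trap}, Eq.~\eqref{eq:const} gives $\|\hat f_d-f\|^2\ge\|\varphi\|^2$ for all $d\le D_n$.

The condition $s<p/4$ is equivalent to $1/(2s+1)>2/(p+2)$.
By Lemma~\ref{lem:fast}, with probability tending to one, for all $d>D_n$ every leaf of $\hat f_d$ that meets $\Omega$ has at most $m_0$ observations.

Take $\eta$ from Lemma~\ref{lem:volume} with $v=|\Omega|/2$, and put $\delta=\sigma m_0^{-1/2}(32p)^{-1/\eta}$.
Call a leaf $B$ accurate if $N_B\le m_0$, $|B\cap\Omega|>0$ and $|\bar Y_B-\bar f_{B\cap\Omega}|\le\delta$.
Condition on the features.
A tree with midpoint thresholds is determined by its shape, its split coordinates and the numbers of observations in its leaves.
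So there are at most $4^np^n2^n$ such trees, and each has at most $2^n$ sets of leaves.
For a fixed tree, the leaf means are independent Gaussian variables, and each leaf is accurate with probability at most $\delta\sqrt{m_0}/\sigma$.
The probability that some tree has at least $\eta n$ accurate leaves is thus at most
\[
(16p)^n\big(\delta\sqrt{m_0}/\sigma\big)^{\eta n}=2^{-n}.
\]
By Lemma~\ref{lem:volume}, with probability tending to one, the accurate leaves of every tree have total volume at most $|\Omega|/2$.
For $d>D_n$, each other leaf $B$ of $\hat f_d$ satisfies $\int_{B\cap\Omega}(\bar Y_B-f)^2\ge\delta^2|B\cap\Omega|$, by Jensen's inequality.
Hence $\|\hat f_d-f\|^2\ge\delta^2|\Omega|/2=:c_0\sigma^2$ for all $d>D_n$ simultaneously.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:prune}]
We may assume $\gamma<1$.
Let $\beta=(\gamma-1/2)/10$.
Given integers $n_1<n_2<\cdots$, put
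\begin{gather*}
\omega_k=\frac{(\log n_k)^{1/2+4\beta}}{n_k},\qquad J_k=\Big\lfloor\frac{2^{-k-3}}{\omega_k}\Big\rfloor,\\
w_j=\max_k\,\omega_k\min\{1,(J_k/j)^2\},\qquad b_j=\max_k\,k^{-1}\min\{1,J_k/j\}.
\end{gather*}
Choose the $n_k$ successively so large that $2^k\le\log\log n_k$, $J_k\ge1$, and
\[
\omega_i(4J_i/J_k)^2\le\omega_k<\omega_i\quad\text{for all }i<k .
\]
The sequences $w_j$ and $b_j$ are nonincreasing, while $j^2w_j$ and $jb_j$ are nondecreasing.
Moreover, $b_j\to0$ and $\sum_jw_j\le\sum_k2\omega_kJ_k\le1/4$.
So Eq.~\eqref{eq:seq} holds.
Define $g$ and $\varphi$ by Eq.~\eqref{eq:f}, and let $f(x)=g(x_1)+\varphi(x)$.

Write $n=n_k$, $K=\log n$, $\omega=\omega_k$, $J=J_k$ and $m_j=nw_j$.
We have
\[
\tfrac1k\le b_j\le1\ \text{ and }\ m_j\ge K^{1/2+4\beta}\quad(j\le J),\qquad w_j=\omega\quad(J/4\le j\le J).
\]
All statements below are for large $k$, and we work on the event of Lemma~\ref{lem:approx}(ii).
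We identify an interval $I$ with the slab $\{x_1\in I\}$.
At a node $A_a=(a,1]\times[0,1]^{p-1}$ with $a<1/2$, we have $T=\sqrt n\,\tau_a(t)$ in coordinate $1$, and $T=0$ in all other coordinates.

\emph{Step 1: the first splits.}
Since $b_j^2w_j\ge cj^{-4}$, Lemma~\ref{lem:pop} gives $\sqrt nM(a)\ge c\sqrt nK^{-4}$ whenever $a$ has index at most $K^2$.
At such a node, CART splits in coordinate $1$ at a threshold with $|\tau_a(t)|>\rho M(a)$.
A node containing $Q$ has more than $m_0$ observations and is always split.
By Lemma~\ref{lem:pop}, the branch of right children therefore reaches a node $A_a$ with index in $(K^2,K^2+577]$.

\emph{Step 2: a strong split is always available.}
Let $r=\lceil k^2K^{1/2-3\beta}\rceil\le K$.
Let $I_u=(z_u,z_u+w_u/2]$, so that $\mathbb ES_{I_u}=b_um_u$.
For $K^2<j\le J$ and $q\in\{1,r\}$, let $E(j,q)$ be the event that
\[
\sum_{u=j+1}^{j+q}S_{I_u}\ge\frac12\sum_{u=j+1}^{j+q}b_um_u
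\qquad\text{and}\qquad N_{(z_j,z_{j+q+1}]}\le4qm_j .
\]
In these sums $u\le2j$, so $b_um_u\ge b_jm_j/8$.
The expected count in the second condition is at most $2qm_j$.
Bernstein's inequality gives
\begin{equation}\label{eq:E}
\mathbb P\big(E(j,q)^c\big)\le2\exp(-cqb_j^2m_j)\le2\exp\big(-cqK^{1/2+4\beta}/k^2\big).
\end{equation}
For $q=r$, this is at most $2\exp(-cK^{1+\beta})$.
We may therefore assume that $E(j,r)$ holds for all $K^2<j\le J$.

Suppose that $a$ has index $j$ and $E(j,q)$ holds.
Then $S_{I_u}\ge b_jm_j/16$ for some $u$ in the sum.
For one of the two endpoints $t$ of $I_u$, the child $L=(a,t]$ has $|S_L|\ge b_jm_j/32$ and $N_L\le4qm_j$.
The mean of $f$ on $A_a$ is $-G(a)/(1-a)$, so Eq.~\eqref{eq:large} gives $|\bar Y_{A_a}|\le2b_jw_j+CK/\sqrt n$.
By Eq.~\eqref{eq:That}, this split has
\begin{equation}\label{eq:level}
|\hat T|\ge\frac{|S_L|}{\sqrt{N_L}}-\sqrt{N_L}\,|\bar Y_{A_a}|
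\ge b_j\sqrt{\frac{m_j}q}\Big(\frac1{64}-4qw_j-\frac{CqkK}{\sqrt n}\Big)
\ge\frac{b_j}{100}\sqrt{\frac{m_j}q}.
\end{equation}
Here we used $q\le K$ and $w_j\le1/j\le K^{-2}$.
For both values of $q$, the right side is at least $cK^{7\beta/2}/k^2\ge K^{3\beta}$.

\emph{Step 3: local approximation.}
We use the following consequence of~\cite[Theorem~2.14.1]{vw}.
For a pointwise measurable VC-subgraph class $\mathcal F$ with envelope $F$, i.i.d.\ observations $Z_i$ and $\kappa\ge2$,
\[
\mathbb E\sup_{\phi\in\mathcal F}\Big|\sum_{i}\big(\phi(Z_i)-\mathbb E\phi(Z_i)\big)\Big|^\kappa\le C\,\mathbb E\Big(\sum_iF(Z_i)^2\Big)^{\kappa/2},
\]
where $C$ depends only on $\kappa$ and the VC index.
Fix a slab $W$ with $\nu_W\ge1$.
Apply the bound to the functions $\mathbf 1_B(x)$ and $y\mathbf 1_B(x)$ for boxes $B\subset W$, with envelope $(1+|y|)\mathbf 1_W(x)$.
By Rosenthal's inequality, the right side is at most $C\nu_W^{\kappa/2}$.
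Take $\kappa>3/\beta$.
By Markov's inequality, with probability at least $1-K^{-3}$,
\[
|N_B-\nu_B|+|S_B-\nu_B\bar f_B|\le\tfrac14K^\beta\sqrt{\nu_W}\quad\text{for all boxes }B\subset W .
\]
Call $W$ regular in this case.
A box $B$ inside a regular slab $W$ is $K^\beta$-typical if $\nu_W\le16\max\{\nu_B,1\}$.

In each coordinate, consider the slabs over the intervals $[l2^{-u},(l+2)2^{-u}]\subset[0,1]$, with integers $l,u$ and $1/n\le2^{-u}\le1/2$.
An interval of length $y$ lies in one of these intervals of length at most $4\max\{y,1/n\}$.
Only $O(K)$ of them contain $0$ or $1$, so we may assume that all the corresponding slabs are regular.
Then the right child of any split of $A_a$ in coordinate $1$ is $K^\beta$-typical.
So are both children of any split of $A_a$ in another coordinate.
By Lemma~\ref{lem:approx}(i), the latter splits have $|\hat T|\le CK^{2\beta}<K^{3\beta}$.
By Step 2, CART splits $A_a$ in coordinate $1$ whenever $a$ has index in $(K^2,J]$.

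Let $U_1\subset[0,1]$ be the union of the intervals whose slabs in coordinate $1$ are not regular.
Then $\mathbb E|U_1|\le CK^{-2}$.

\emph{Step 4: counting the splits.}
Call $(a,t]$ a move if a node $A_a$ on our branch, with index $j\in(K^2,J]$, is split at $t$.
The moves are consecutive disjoint intervals.
They cover $Z=(z_{\lceil J/2\rceil},z_J]$, and
\[
|Z|\ge J\omega/3\ge2^{-k-5}\ge1/(32\log K).
\]
If a move is not contained in $U_1$, both children are $K^\beta$-typical.
Since $|\hat T|\ge K^{3\beta}$, Lemma~\ref{lem:approx}(i) then gives $|T|\ge|\hat T|/2$.
Combining Eq.~\eqref{eq:level} with the upper bound in Lemma~\ref{lem:pop}(i), we obtain
\[
t-a\le C_2\,q\,w_j\quad\text{whenever $E(j,q)$ holds},\qquad C_2=80000 .
\]
Let $U_2$ be the union of the intervals $[z_j,z_j+(C_2r+1)w_j]$ over those $j\in(K^2,J]$ for which $E(j,1)$ fails.
By Eq.~\eqref{eq:E} and $\sum_jw_j\le1$, we have $\mathbb E|U_2|\le K^{-2}$.
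So $|U_1|+|U_2|\le1/K$ with probability tending to one.

Every move not contained in $U_1\cup U_2$ has length at most $C_2w_j$.
It advances the index by at most $4C_2+1$, because $w_u\ge w_j/4$ for $u\le2j$.
If it meets $Z$, it therefore starts at an index $j\ge J/4$, where $w_j=\omega$.
The number of moves is thus at least
\[
\frac{|Z|-1/K}{C_2\,\omega}\ge\frac{c\,n}{K^{1/2+4\beta}\log K}>\frac n{K^\gamma}+1 .
\]
Each move starts at a node that contains $Q$.
Hence the branch has a node containing $Q$ at depth greater than $n/K^\gamma$.
A rooted subtree with at most $n/K^\gamma$ leaves has an ancestor of that node as a leaf.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:prune}]
Take $f$ from Theorem~\ref{thm:prune} with an exponent $\gamma'\in(1/2,\gamma)$.
Let $V_n=O_P(1)$ be the empirical variance of the responses.
Comparison with the one-leaf tree shows that a minimizer of Eq.~\eqref{eq:cc} has at most $1+V_n/\alpha_n$ leaves.
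The same bound holds under the stopping rule, because every split lowers the empirical risk by at least $\alpha_n$.
With probability tending to one, the bound is below $n/(\log n)^{\gamma'}$.
Theorem~\ref{thm:prune} and Eq.~\eqref{eq:const} now give the result.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:size}]
Work on the event of Lemma~\ref{lem:approx}(ii).
Consider a node $A=I\times[0,1]^{p-1}$ with more than $(\log n)^9$ observations, and let $\ell=|I|$.
Typicality gives $n\ell\ge(\log n)^9/3$.
Since $p\ge3$, every split in a coordinate other than the first has $T=0$.

In the first coordinate, $\int_{A\cap\{x_1\le t\}}(f-\bar f_A)$ differs by an affine function from
\[
P(t)=\sum_{i\ge1}i^{-2}100^{-i}\sin(100^it).
\]
Let $j\ge1$ be the least integer such that $y=\pi100^{-j}\le\ell/4$.
Then $100^{-j}\ge c\ell$ and $j\le C\log n$.
There is $t$ with $\sin(100^jt)=1$ and $[t-y,t+y]$ in the closure of $I$.
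In $2P(t)-P(t-y)-P(t+y)$, the term $i=j$ contributes $4j^{-2}100^{-j}$.
The other terms contribute, in absolute value, at most
\[
j^{-2}100^{-j}\Big(\frac4{99}+\pi^2\sum_{u\ge1}(u+1)^2100^{-u}\Big)\le j^{-2}100^{-j}.
\]
By Eq.~\eqref{eq:T}, some split in the first coordinate has $|T|\ge c\sqrt{n\ell}/(\log n)^2\ge c(\log n)^{5/2}$.
By Lemma~\ref{lem:approx}(ii), CART chooses the first coordinate for large $n$.
By induction it does so at every node, and the prediction of any rooted subtree depends only on $x_1$.
The product of cosines is orthogonal to all functions of $x_1$ and has squared norm $2^{1-p}$.
\end{proof}

\end{document}
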